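# Exponential and Polynomial Regret in Interactive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must cooperate with an expert without seeing their common reward. In every episode it commits to a policy and observes the expert's best response. Kleine Büning, George and Dimitrakakis (2022) proved, under an identifiability assumption, that a linear programming algorithm for this problem has vanishing average regret. How long can the learning take, and how much better can another algorithm do? We construct games that satisfy their assumption and in which their algorithm loses a constant in each of $2^{|\mathcal S|-8}$ episodes, whichever objectives it gives to the linear program. Under the same assumption, a different learner has only $O(|\mathcal S|^3\log(|A_1||A_2|)+|\mathcal S||A_2|)$ suboptimal episodes in expectation, with no dependence on gaps, numerical precision or the number of episodes. Finally, every learner has worst-case regret $\Omega(|\mathcal S|^2)$, even if it uses randomised commitments.

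## 1 Introduction

An assistant that does not know what its human partner wants can act on a guess and watch her reaction. If a robot opens the wrong doors in a building, the route that the human takes may show that it has misjudged her destination. It can then discard the guess and try another. This is useful only if the number of wrong guesses is moderate.

Kleine Büning et al. (2022), henceforth KGD, formalise this situation as *Interactive Inverse Reinforcement Learning* (IRL). Their algorithm finds a reward consistent with all past responses by linear programming, and plans with it. They assume that any reward leading to a bad plan can be contradicted by a response to that plan, and deduce that the average regret tends to zero. They give no rate and leave upper and lower regret bounds open.

We ask how far their guarantee can be strengthened under the same assumption. The answer depends strongly on which consistent reward the learner selects.

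**Outline and Contribution.** Section 2 reviews earlier work and Section 3 describes the model. Section 4.1 shows that no polynomial regret bound holds for the algorithm of KGD, or for any rule that selects vertices of the feasible set (Theorem 1). Section 4.2 gives a selection rule with polynomial total regret (Theorem 2). Section 5 proves a quadratic lower bound for all learners (Theorem 3). With $O(|\mathcal S|)$ actions and a fixed discount factor, the minimax regret therefore lies between $\Omega(|\mathcal S|^2)$ and $O(|\mathcal S|^3\log|\mathcal S|)$. We do not close this gap. Section 6 lists open questions, and the Appendix contains the full proofs.

## 2 Related Work

Our results connect reward learning across environments with learning from counterexamples.

**Inverse Reinforcement Learning.** Ng and Russell (2000) describe the rewards consistent with an optimal policy by linear inequalities. A learner with full control of the task can identify the reward to accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ demonstrations (Amin et al., 2017; see also Amin and Singh, 2016). For adversarial tasks in dimension $d$, Amin et al. (2017) bound the number of $\varepsilon$-mistakes between $\Omega(d\log(1/\varepsilon))$ and $O(d^2\log(d/\varepsilon))$. Regret bounds independent of the number of rounds are known for online inverse linear optimisation (Gollapudi et al., 2021; Sakaue, 2026; Gupta et al., 2026).

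These mistake and regret bounds compare the learner with the expert *within a given environment*. They do not control the loss from choosing the wrong environment, which is the loss of a commitment. In our constructions the expert's corrections gain almost nothing, while the commitment loses a constant.

Villin et al. (2026) and Bergerault et al. (2026) obtain statistical rates for active reward learning from entropy-regularised experts. Zhao et al. (2023) show that a best-responding follower can make cooperative Stackelberg bandits exponentially hard. Theorem 2 rules out such hardness under the assumption of KGD.

**Learning from counterexamples.** Several of our tools are classical. Theorem 2 adapts the use of centrepoints and cutting planes to learn halfspaces (Maass and Turán, 1994). Kelley's cutting-plane method is known to be exponentially slow in convex optimisation (Nesterov, 2004). Theorem 1 differs in allowing arbitrary adaptive objectives and in generating all cuts from one small game. It uses the iterated tent map, as in Telgarsky (2016). The guessing problem behind Theorem 3 is a permutation variant of LeadingOnes (Droste et al., 2006). The main work in both lower bounds is to realise these structures in games that satisfy the assumption of KGD for *every* candidate reward.

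## 3 Setting

The game has a finite state space $\mathcal S$ with $m=|\mathcal S|$, finite action sets $A_1$ for the learner and $A_2$ for the expert, a transition kernel $\mathcal P$, a discount factor $\gamma$ and a start distribution. The learner knows all of these. Only the expert knows the common reward $r^*\in[-1,1]^{\mathcal S}$. Policies are stationary and may be randomised.

**Interaction.** In episode $t$ the learner commits to $\pi^1_t$. The expert draws $\pi^2_t$ uniformly from her deterministic optimal responses, and the learner observes $\pi^2_t$ in full.

### 3.1 Preliminaries

Write $V_{\pi^1,\pi^2}(r)=(I-\gamma\mathcal P_{\pi^1,\pi^2})^{-1}r$. Optimality of a response or a joint policy means optimality in every state. A response $\pi^2$ to $\pi^1$ is optimal under $r$ exactly when

$$(\mathcal P_{\pi^1,\pi^2}-\mathcal P_{\pi^1,b})\,V_{\pi^1,\pi^2}(r)\succeq0\quad\text{for all }b\in A_2 \tag{1}$$

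(Ng and Russell, 2000). The *feasible set* $\mathcal R_t$ consists of the rewards that satisfy (1) for the first $t$ episodes.

**Objective and Regret.** The regret of an episode is the optimal joint value under $r^*$ minus the value of $(\pi^1_t,\pi^2_t)$, both averaged over the start distribution. The learner can attain the optimal joint value by committing to its part of an optimal joint policy. An episode is *suboptimal* if its regret is positive.

### 3.2 Identifiable Mistakes

The following is the hypothesis of Proposition 1 of KGD.

**Assumption 1.** Let $r\in\Delta(\mathcal S)$ be non-constant, and let $(\pi^1,\pi^2)$ be a joint policy that is optimal under $r$ but not under $r^*$. Then some response to $\pi^1$ is optimal under $r^*$ but not under $r$.

Optimality is invariant under shifts and positive scalings of the reward, so the assumption extends to all non-constant $r\in\mathbb R^{\mathcal S}$.

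**Definition 1.** A *plug-in learner* starts with a deterministic commitment. After episode $t$ it selects a non-constant $r_t\in\mathcal R_t$ and commits to its part of a deterministic optimal joint policy under $r_t$. It is a *vertex learner* if each $r_t$ is a vertex of $\mathcal R_t\cap\Delta(\mathcal S)$.

Algorithm 1 of KGD maximises a random linear objective over this polytope and redraws the objective if the solution is constant. Run with deterministic commitments, it is a vertex learner.

## 4 Cooperating through Feasible Rewards

We first show that vertices can be very poor guesses, and then give better ones. The proofs are in Appendices A and B.

### 4.1 Learning from Vertices

Assumption 1 prevents a plug-in learner from repeating its mistakes often.

**Lemma 1.** *Under Assumption 1, the expected number of suboptimal episodes in which a plug-in learner repeats an earlier commitment is at most $m|A_2|$.*

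Every plug-in learner thus has at most $|A_1|^m+m|A_2|$ suboptimal episodes in expectation. The first term is the cost of trying every commitment. For vertex learners, exponential growth is unavoidable.

**Theorem 1.** *For every $m\ge9$ and $\gamma\in[1/2,1)$ there is a game with $m$ states, $|A_1|=15$ and $|A_2|\le2m$, and there are two rewards that satisfy Assumption 1, with the following property. For each deterministic first commitment, one of the two rewards makes every vertex learner with that first commitment incur regret at least $1/1300$ in each of the next $2^{m-8}$ episodes.*

*Proof Sketch.* A chain of $m-5$ binary decisions encodes one of $2^{m-5}$ intervals for a single reward coordinate. The expert reveals on which side of this interval the true coordinate lies. The feasible set becomes a thin tube whose non-constant vertices all lie at its two ends. Each episode therefore removes at most one interval. ∎

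The conclusion holds for every sequence of objectives, even one chosen with knowledge of $r^*$. If the first commitment is drawn at random from the deterministic policies, it holds for one of the two rewards with probability at least $1/2$. For these action sizes, the worst-case number of suboptimal episodes of the algorithm of KGD is therefore $2^{\Theta(m)}$.

### 4.2 An Algorithm with Polynomial Regret

Let $\mathcal G$ be the finite set of linear forms in $r$ that occur as rows of (1) for deterministic policy pairs. For every pattern of signs in $\{-,0,+\}^{\mathcal G}$ attained by a non-constant reward, choose one such reward as its *representative*. Choose a linear form $\ell$ that vanishes on constant rewards but on no representative. Rescale the representatives by positive factors so that $\ell=\pm1$ on each.

Every finite set $X$ in an affine space of dimension $m-1$ has a *centrepoint*: a point of its convex hull such that each closed halfspace containing the point contains at least $|X|/m$ members of $X$ (Rado, 1946).

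**Algorithm A: Interactive IRL via Centrepoints.** Repeat:

1. Split the feasible representatives according to the sign of $\ell$.
2. Let $r$ be a centrepoint of the larger group.
3. Compute a deterministic optimal joint policy $(\pi^1,\pi^2)$ under $r$.
4. Commit to $\pi^1$ for as long as $r$ remains feasible.

**Theorem 2.** *Under Assumption 1, the expected total number of suboptimal episodes of Algorithm A is*

$$O\big(m^3\log(|A_1||A_2|)+m|A_2|\big).$$

*Its expected total regret is at most $2/(1-\gamma)$ times this number.*

The bound holds for arbitrary real transition probabilities and involves no measure of the learner's influence on them. Algorithm A is not computationally efficient. Efficiency is possible if the bound may depend on precision.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\mathcal P$ and $\gamma$ are rational. There is a plug-in learner whose time per episode and expected number of suboptimal episodes are polynomial in the encoding length of the game.*

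For $\gamma=1/2$, the probabilities in Theorem 1 have $O(m\log m)$ bits. Vertex learners are thus exponentially worse than an efficient learner on the same games.

## 5 Cooperating through Arbitrary Commitments

A general learner may experiment with policies that are optimal for no reward. It may also tune a randomised commitment until the expert is nearly indifferent, and so measure her preferences finely. Each response then shows her choice in all $m$ states. Even so, quadratically many episodes can be necessary.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every $m\ge22$ and $\gamma\in[1/2,1)$, some game with $m$ states, $|A_1|\le m$ and $|A_2|\le2m$ has the following property. For every learner, possibly randomised and using randomised commitments, there is a reward that satisfies Assumption 1 and under which the expected regret in the first $m^2$ episodes is at least $c_0m^2$.*

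*Proof Sketch.* The reward hides an ordering of $n=\Theta(m)$ items and a sign that determines the correct action in the start state. A commitment proposes an ordering, and the expert reveals at most its first wrong position. The sign stays hidden until the whole ordering is correct, which takes $\Omega(n^2)$ proposals. Storing the ranks at different scales lets all $n$ positions share $O(n)$ states. Random offsets in the reward keep the learner from finding the expert's points of indifference. Appendix C gives the details. ∎

## 6 Discussion and Future Work

The assumption of KGD is strong enough to give polynomial total regret, but no choice of objectives makes their linear program achieve it. The optimal exponent of $|\mathcal S|$ lies between two and three and remains open. It is also open whether an efficient learner can attain a bound independent of precision.

Our lower bounds use very small differences between transition probabilities, and all our results assume exact best responses. A quantitative version of Assumption 1 for noisy experts would be a natural next step.

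## A Games That Satisfy Assumption 1

Both lower bounds use the following construction. Fix $\gamma\in[1/2,1)$, $\lambda=1/(100m)$ and $0<\kappa\le\lambda$. The states are $\bot$, $\top$ and an ordered list of $m-2$ *nodes*. The *relative values* of a value function $V$ are $x_s=V(s)-V(\bot)$.

### A.1 Blueprints

A *blueprint* gives each node $s$ an interval $I_s=[\rho^-_s,\rho^+_s]\subseteq[-1,1]$, a finite set of *moves* $J_s$, and affine functions $\psi_s(j,j';x)$ of the coordinates of earlier nodes. Here $j\in J_s$ is the learner's move and $j'\in J_s$ is the expert's. Put

$$B=\prod_s I_s,\qquad \Omega=\prod_s[\rho^-_s-\tfrac14,\rho^+_s+\tfrac14].$$

We require two conditions.

- **(B1)** The absolute coefficients of each $\psi_s(j,j';\cdot)$, including the constant, sum to at most $1/20$. Those of nodes other than the first are at most $1/(20m)$ each. In particular, $|\psi_s|\le1/16$ on $\Omega$.
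- **(B2)** On $\Omega$ we have $\psi_s(j,j';x)\le\max_i\psi_s(i,i;x)$.

A *learner node* is one where $\psi_s$ does not depend on $j'$, and an *expert node* is one where it does not depend on $j$. Both satisfy (B2), and we omit the irrelevant argument. A *passive node* has one move and $\psi_s=0$.

A vector $\rho$ and a *profile* $j=(j_s)$ determine $x=x(\rho,j)$ through the recursion $x_s=\rho_s+\psi_s(j_s,j_s;x)$. With functions evaluated at this $x$, the profile is

- *greedy for $\rho$* if $\psi_s(j_s,j_s)\ge\psi_s(i,i)$ for all $s$ and $i$;
- *accepted by $\rho$* if $\psi_s(j_s,j_s)\ge\psi_s(j_s,i)-\kappa$ for all $s$ and $i$.

We call $\rho\in B$ *interior* if each $\rho_s$ is more than $2\kappa/\lambda$ from the endpoints of $I_s$. Let $r_\rho$ be the reward that equals $0$ at $\bot$, $1$ at $\top$ and $\rho_s$ at node $s$.

### A.2 The Game of a Blueprint

We specify a linear form $F_s(a,b;x)$ for each state and action pair. Constant terms in the formulas below are understood to be multiplied by $x_\top$.

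At node $s$ both agents choose from $J_s\times\{0,+,-\}$. We call the labels $\pm$ *alarms*. Put $D_{s,0}(z)=0$, $D_{s,+}(z)=z-\rho_s^+$ and $D_{s,-}(z)=\rho_s^--z$. With $\psi=\psi_s(j,j';x)$, define

$$F_s((j,e),(j',e');x)=\psi+\lambda D_{s,e'}(x_s-\psi)-\kappa\,\mathbf 1[(j,e)\ne(j',e')]. \tag{2}$$

This is increasing in $\psi$ with slope at least $1-\lambda$.

At $\top$ there is one action pair, with form $0$. At $\bot$ only the expert has a choice. She may *pass*, with form $0$, or choose one of the forms $\lambda(D_{s,\pm}(x_s)-1/4)$ for a node $s$. Action sets are padded to a common size with copies, which we identify with their originals.

Let $u$ put mass $1/(4m)$ on each state and additional mass $1/4$ on each of $\bot$, $\top$ and the first node. An action pair with form $\sum_{s'\ne\bot}f_{s'}x_{s'}$ leads to $s'\ne\bot$ with probability $u(s')+f_{s'}/\gamma$, and to $\bot$ otherwise. By (B1), $\sum|f_{s'}|\le1/10$, and $|f_{s'}|\le1/(10m)$ for nodes other than the first. All transition probabilities are therefore positive, and

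$$Q(s,a,b)=r(s)+\gamma u^\top V+F_s(a,b;x).$$

We record three consequences.

- **(F1)** Suppose that $x_\bot=0$ and $x_s=r(s)+\max_{a,b} F_s(a,b;x)$ in every state. Then $x+\frac{\gamma u^\top x}{1-\gamma}\mathbf 1$ solves the Bellman optimality equation, so the optimal policies are those that use only maximisers of $F_s$. The same holds for the expert's problem, with $F_s$ averaged over $\pi^1$.
- **(F2)** Let $x$ be the relative values, under a non-constant $r$, of a joint policy that passes. If passing maximises $F_\bot$ at $x$, then $(\rho^-_s-\frac14)x_\top\le x_s\le(\rho^+_s+\frac14)x_\top$ for all nodes. Since $x\ne0$, this forces $x_\top=r(\top)-r(\bot)>0$. We may then normalise $r$ to the form $r_\rho$, after which $x\in\Omega$.
- **(F3)** If $x_\top=1$ and $x\in\Omega$, then both agents choose the same action in every maximiser of (2). This follows from (B2), monotonicity in $\psi$ and $\kappa>0$.

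**Lemma A.1.** *Let $\rho^*$ be interior and $r^*=r_{\rho^*}$.*

*(a) Suppose that each $\rho_s$ is within $\eta\le1/100$ of $I_s$. There is $\rho'$ with $\|\rho'-\rho\|_\infty\le\eta$ such that every optimal joint policy under $r_\rho$ is deterministic and its moves are greedy for $\rho'$. If $\rho\in B$ and $j$ is greedy for $\rho$, then passing and jointly playing $(j_s,0)$ at each node is optimal, with relative values $x(\rho,j)$.*

*(b) For any commitment $\pi^1$, define recursively $x_s=\rho^*_s+\max_iG_s(i)$, where*

$$G_s(i)=\mathbb E_{(j,e)\sim\pi^1(s)}\big[\psi_s(j,i;x)-\kappa\mathbf 1[(j,e)\ne(i,0)]\big].$$

*The optimal responses under $r^*$ are exactly those that pass and use only actions $(i,0)$ with $i$ maximising $G_s$.*

*(c) Suppose that the game starts in a learner node $s$, and let $x^*$ be the optimal relative values under $r^*$. The regret of $\pi^1$ is at least*

$$(1-\lambda)\,\mathbb E_{(j,e)\sim\pi^1(s)}\big[\max_i\psi_s(i;x^*)-\psi_s(j;x^*)\big].$$

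*(d) Suppose that every profile that is greedy for some $\rho\in B$ and accepted by $\rho^*$ is greedy for $\rho^*$. Then Assumption 1 holds.*

*Proof.* (a) Let $\rho'_s$ be the fixed point of the contraction $z\mapsto\rho_s+\lambda\operatorname{dist}(z,I_s)$. Then $|\rho'_s-\rho_s|\le\lambda\eta/(1-\lambda)\le\eta$. Define recursively $y_s=\max_i\psi_s(i,i;x)$ and $x_s=\rho'_s+y_s$. By induction, $x$ lies in the interior of $\Omega$, so passing is the unique maximiser at $\bot$. By (F3),

$$\max F_s=y_s+\lambda\operatorname{dist}(\rho'_s,I_s)=x_s-\rho_s,$$

and every maximiser uses a move that attains $y_s$. Now apply (F1). A product distribution supported on pairs of equal actions is a point mass, so optimal joint policies are deterministic. If $\rho\in B$, then $\rho'=\rho$ and the label $0$ attains the maximum.

(b) Again $x$ lies in the interior of $\Omega$, so passing is the unique maximiser at $\bot$. Put $y=\max_i\mathbb E\,\psi_s(j,i;x)$. Then $y-\kappa\le\max G_s\le y$, so $x_s-y\in[\rho^*_s-\kappa,\rho^*_s]$. By monotonicity and interiority, the expected form of any alarm is at most

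$$y+\lambda D_{s,\pm}(x_s-y)<y-2\kappa+\lambda\kappa\le\max G_s.$$

The claim follows from (F1).

(c) Put $y=\max_i\psi_s(i;x^*)$. By (a), $x_s^*-y=\rho^*_s\in I_s$ and $\max F_s=y$. If the learner's move is $j$, then monotonicity gives $F_s\le y-(1-\lambda)(y-\psi_s(j;x^*))$ for every action of the expert. The regret is at least the expected loss $y-\mathbb E F_s$ of the first action pair.

(d) Let $(\pi^1,\pi^2)$ be optimal under a non-constant $r$, with relative values $x$. Let $\hat\pi^2$ be a deterministic optimal response to $\pi^1$ under $r^*$, and suppose that it is also optimal under $r$. It suffices to show that $(\pi^1,\pi^2)$ is optimal under $r^*$.

The pair $(\pi^1,\hat\pi^2)$ is optimal under $r$. By (b), it passes and the expert uses no alarm. By (F2), we may take $r=r_\rho$ and $x\in\Omega$. By (F3), the policies $\pi^1$, $\hat\pi^2$ and $\pi^2$ all choose one and the same action $(j_s,0)$ at node $s$. Hence $x=x(\rho,j)$.

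Comparison with joint play of $(j_s,\pm)$ gives $\rho\in B$. Comparison with joint play of $(i,0)$ shows that $j$ is greedy for $\rho$. Also, $x$ lies in the interior of $\Omega$, so $\pi^2$ passes.

Since $\hat\pi^2$ copies $\pi^1$ at every node, the recursion in (b) produces $x(\rho^*,j)$. The inequalities $G_s(j_s)\ge G_s(i)$ then say that $\rho^*$ accepts $j$. By hypothesis, $j$ is greedy for $\rho^*$, and (a) completes the proof. ∎

## B Proofs for Section 4

For the upper bounds we assume that $r^*$ is non-constant, since otherwise no episode is suboptimal.

### B.1 Proof of Lemma 1

Suppose that episode $t+1$ repeats a suboptimal commitment $\pi^1$, which earlier received the response $\pi^2$. By Assumption 1, some action in some state is optimal against $\pi^1$ under $r^*$ but not under $r_t$. The new response $\hat\pi^2$ uses this action with conditional probability at least $1/|A_2|$.

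In that event, the linear equation $V_{\pi^1,\pi^2}(r)=V_{\pi^1,\hat\pi^2}(r)$ holds on $\mathcal R_{t+1}$ and fails at $r_t\in\mathcal R_t$. The dimension of the span of the feasible set therefore drops. This can happen at most $m$ times, so the expected number of such repetitions is at most $m|A_2|$. ∎

### B.2 Proof of Theorem 1

**The blueprint.** Put $n=m-5$, $\delta=2^{-n}$, $\theta=\lambda^{n+2}$ and $\kappa=\lambda\theta/4$. The nodes are, in order:

- A passive node $0$ with interval $[0,1]$.
- Learner nodes $k=1,\dots,n$ with moves $\sigma_k=\pm1$ and $\psi_k=\sigma_k\lambda(2x_{k-1}-\lambda^{k-1})$.
- An expert node, the *report*, with moves *yes*, *high* and *low*. Their functions are $0$, $\lambda(x_n-\frac54\lambda^n)$ and $\lambda(-x_n-\frac14\lambda^n)$.
- A learner node, the start state, with moves $p\in\{0,\frac14,\frac12,\frac34,1\}$ and $\psi=(2px_0-p^2)/60$.

All nodes except $0$ have interval $[-\theta,\theta]$. Conditions (B1) and (B2) hold, and the action sets have the stated sizes. The two rewards have $\rho^*_0=\xi^*:=p^*+\delta/2$ with $p^*\in\{1/4,3/4\}$, and $\rho^*_s=0$ at the other nodes. Both vectors are interior.

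For $\sigma\in\{\pm1\}^n$, put $L_\sigma(\xi)=\xi_n$, where $\xi_0=\xi$ and $\xi_k=\sigma_k(2\xi_{k-1}-1)$. This map has slope $\pm2^n$ and an integer constant term. Hence $K_\sigma=L_\sigma^{-1}[0,1]$ is a dyadic interval of length $\delta$. If $\xi\in K_\sigma$, backward induction shows that all $\xi_k$ lie in $[0,1]$. In particular, $K_\sigma\subseteq[0,1]$.

Suppose that $|x_0-\xi|\le2\theta$ and $|x_k-\psi_k(\sigma_k;x)|\le2\theta$ for $1\le k\le n$. The numbers $x_k/\lambda^k$ follow the recursion for $\xi_k$ with errors of at most $2\theta\lambda^{-k}$, and each step doubles the earlier error. Thus

$$|x_n/\lambda^n-L_\sigma(\xi)|\le2\theta\sum_{k=0}^n2^{n-k}\lambda^{-k}\le4\lambda^2<\tfrac1{100}. \tag{3}$$

Suppose also that each $\sigma_k$ maximises $\psi_k$ at $x$ and that $x_0$ is within $2\theta$ of $[0,1]$. The recursion then applies the $2$-Lipschitz map $y\mapsto|2y-1|$, which preserves $[0,1]$. The same sum bounds the distance from $[0,1]$, so

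$$\operatorname{dist}(x_n/\lambda^n,[0,1])<\tfrac1{100},\qquad \operatorname{dist}(\xi,K_\sigma)<\delta/50. \tag{4}$$

**Assumption 1 holds.** Consider a profile that is greedy for $\rho\in B$ and accepted by $\rho^*$. By (4), its report is *yes*. Since $L_\sigma(\xi^*)\in\mathbb Z+\frac12$ and $\kappa<\lambda^{n+1}/4$, acceptance forces $L_\sigma(\xi^*)=\frac12$. So $\xi^*$ is the midpoint of $K_\sigma$, and both $\sigma$ and *yes* are greedy for $\rho^*$.

By (4), $|\rho_0-p^*|<1.02\,\delta<1/8$. A greedy start move is a grid point nearest to $x_0$, so it equals $p^*$ for both $\rho$ and $\rho^*$. Lemma A.1(d) applies.

**Location of the vertices.** Suppose that the first $t\ge1$ commitments were deterministic and that none of their intervals $K_\sigma$ contains $\xi^*$. Let the *window* $(\alpha,\beta)$ be the largest open subinterval of $[0,1]$ that contains $\xi^*$ and misses these intervals. Its endpoints are multiples of $\delta$.

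Let $r$ be a non-constant vertex of $\mathcal R_t\cap\Delta(\mathcal S)$, with normalisation $r_\rho$ given by (F2). Take any past episode. Let $x$ be the relative values of its policy pair under $r_\rho$, and put $z_s=x_s-\psi_s$ for the moves played. The expert used no alarm, so $z_s\in\{\rho_s,\rho_s-\kappa\}$. Feasibility against the alarms gives $\lambda D_{s,\pm}(z_s)\le\kappa$. Thus $z_s$ is within $\theta/4$ of $I_s$, and $\rho_s$ is within $\theta/2$ of $I_s$. We claim that

$$\rho_0\notin[\alpha+\delta/2,\ \beta-\delta/2]. \tag{5}$$

Suppose otherwise. We check that each constraint from the past episode is either strict or unaffected by $\rho_0$.

- At $\bot$ the constraints are strict, because $x$ lies in the interior of $\Omega$.
- At a learner node $s$ they involve only $z_s$, and hence only $\rho_s$.
- At node $0$ they are strict, because $z_0$ is at least $\delta/2-\kappa>\kappa/\lambda$ from both endpoints of $[0,1]$.
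- At the report, $L_\sigma(\rho_0)$ and $L_\sigma(\xi^*)$ are both at least $3/2$ or both at most $-1/2$. By (3), the function of one move $i$ exceeds the other two by at least $\lambda^{n+1}/5$, under both $r_\rho$ and $r^*$. The expert therefore played $(i,0)$. The constraints against $(i,\pm)$ involve only the reward of the report node. For $i'\ne i$, the form of $(i',e')$ is strictly smaller than that of $(i,e')$, since $(1-\lambda)\lambda^{n+1}/5>\kappa$. The constraints against $(i',e')$ are thus strict.

We can therefore increase or decrease $r(0)$ slightly while staying in $\mathcal R_t$. Both perturbations are non-negative, as $r(0)>r(\bot)\ge0$. After rescaling, they give two points of $\mathcal R_t\cap\Delta(\mathcal S)$, distinct because $r(\top)>0$, with $r$ strictly between them. This contradicts the choice of $r$ and proves (5).

**Counting episodes.** By Lemma A.1(a), the next commitment is deterministic and greedy for some $\rho'$ with $\|\rho'-\rho\|_\infty\le\theta/2$. By (4), its interval is within $\delta/50$ of $\rho_0$. By (5), that interval lies in $[0,\alpha+\delta]$ or in $[\beta-\delta,1]$. Each end of the window thus advances by at most $\delta$ per episode.

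Choose $p^*=3/4$ if the first interval lies in $[0,1/2]$, and $p^*=1/4$ otherwise. After the first episode the window contains $(p^*-\frac14,p^*+\frac14)$. By induction, for $t\le2^{n-3}$ it contains $(p^*-\frac18-\delta,\,p^*+\frac18+\delta)$ after episode $t$. Then (5) gives $|\rho'_0-p^*|>1/8$, so the next start move differs from $p^*$. By Lemma A.1(c), the regret of episode $t+1$ is at least

$$\frac{1-\lambda}{60}\Big[\big(\tfrac14-\tfrac\delta2\big)^2-\big(\tfrac\delta2\big)^2\Big]\ge\frac{1-\lambda}{1280}\ge\frac1{1300}.$$

There are $2^{n-3}=2^{m-8}$ such episodes. ∎

### B.3 Proof of Theorem 2

We have $N:=|\mathcal G|\le m|A_2|(|A_1||A_2|)^m$. Let $f(N,m)$ be the largest number of sign patterns of $N$ linear forms on $\mathbb R^m$. A new nonzero form splits a region into at most three, and splits only regions that meet its kernel. Hence $f(N,m)\le f(N-1,m)+2f(N-1,m-1)$, and induction gives $f(N,m)\le(2N+1)^m$.

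The centrepoint $r$ is feasible by convexity and non-constant because $\ell(r)=\pm1$. Algorithm A is thus a plug-in learner. When $r$ becomes infeasible, some observed constraint $g\ge0$ has $g(r)<0$. The whole halfspace $\{g\le g(r)\}$ is then infeasible, which removes at least a fraction $1/(2m)$ of the remaining representatives.

The representative of $r^*$ is never removed. The algorithm therefore uses at most

$$1+2m^2\ln(2N+1)=O\big(m^3\log(|A_1||A_2|)\big)$$

distinct commitments. Lemma 1 bounds the suboptimal repetitions, and each episode has regret at most $2/(1-\gamma)$. ∎

### B.4 Proof of Proposition 1

We use Theorem 6.4.1 of Grötschel et al. (1988). Given a strong separation oracle for a rational polyhedron and a bound on the encoding length of each defining inequality, one can find a point of the polyhedron, or conclude that it is empty, in oracle-polynomial time.

Run this algorithm in turn for each ordered pair of distinct states $(s,s')$ on

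$$Z_{s,s'}=\{r:\ r(s)-r(s')=1,\ \ g(r)\ge0\text{ for all }g\in\mathcal G\text{ with }g(r^*)\ge0\}.$$

By Cramer's rule, each inequality has polynomial encoding length. At least one of these polyhedra is non-empty.

Answer a query $r$ as follows. If it violates the equation, return that violation. Otherwise, play a fixed deterministic optimal commitment for $r$ for as long as $r$ is feasible, and then return an observed constraint that $r$ violates. Observed constraints are valid for $Z_{s,s'}$, so all answers are legitimate. If a run outputs a point, that point stays feasible, and we plan with it forever.

Whether or not some query remains unanswered, only polynomially many commitments are used. Planning and evaluating (1) take polynomial time. Lemma 1 completes the proof. ∎

## C Proofs for Section 5

### C.1 Guessing an Ordering

**Lemma C.1.** *Let $(i_1,\dots,i_n)$ be a uniformly random ordering of $[n]$. A query $q\in[n]^n$ either equals this ordering or is answered by the first $l$ with $q_l\ne i_l$. With probability at least $1/2$, a given strategy needs more than $n(n-1)/4$ queries to submit the ordering.*

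*Proof.* We may assume that the strategy is deterministic and eventually succeeds. Fix $i_1,\dots,i_{l-1}$ and consider the queries that begin with these entries. List the distinct remaining items that they put in position $l$, in order of first appearance. Let $N_l$ be the number listed before $i_l$.

Until $i_l$ appears in this list, all answers are determined by $i_1,\dots,i_{l-1}$. Hence $N_l$ is a function of $i_1,\dots,i_l$ and is conditionally uniform on $\{0,\dots,n-l\}$. The $N_l$ are therefore independent, and their sum is symmetric about $n(n-1)/4$. At least $N_l$ failed queries receive the answer $l$, so at least $\sum_lN_l$ queries fail. ∎

### C.2 Proof of Theorem 3

Put $n=\lfloor(m-7)/5\rfloor\ge3$ and $T=\lfloor n(n-1)/4\rfloor$. We choose positive parameters in the order

$$\varepsilon,\quad\zeta,\quad1/M,\quad\theta,\quad c,\quad\kappa,$$

each sufficiently small in terms of $m$ and its predecessors. None depends on the learner.

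For $k,l\in[n]$, define $\omega_l=(\varepsilon^l,\varepsilon^{2l})$ and $f_k(y_1,y_2)=2\varepsilon^{-k}y_1-\varepsilon^{-2k}y_2$. Then $f_k(\omega_l)=1-(1-\varepsilon^{l-k})^2$, so

$$f_k(\omega_k)=1,\qquad 0<f_k(\omega_l)\le2\varepsilon\ \ (l>k),\qquad f_k(\omega_l)<0\ \ (l<k). \tag{6}$$

Let $\Pi$ be the polygon with vertices $\omega_1,\dots,\omega_n$, and put

$$W=\Big\{(w_1,\dots,w_n)\in\Pi^n:\ \sum_iw_i=\sum_l\omega_l\Big\}.$$

We describe $W$ by $n+1$ groups of affine inequalities $h\le0$. There are $n$ inequalities for each $w_i$ and four for the sum. Scale each $h$ to be $1$-Lipschitz in the maximum norm.

**The blueprint.** The letters $z$, $w_i$, $\nu_i$ and $\tau$ below denote coordinates of $x$. The nodes are, in order:

- A passive node $z$, and two passive nodes forming $w_i\in\mathbb R^2$ for each $i\in[n]$, all with interval $[-1,1]$.
- Passive nodes $\nu_1,\dots,\nu_n,\tau$ with interval $[1/2,1]$.
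- A learner node, the start state, with moves $\sigma=\pm1$ and $\psi=\sigma z/20$.
- One expert node, a *check*, for each group of inequalities. It has a move *yes* with function $0$, and a move with function $c(h(w)-\theta)$ for each $h$ in the group.
- *Level* nodes $k=1,\dots,n$ with move set $[n]$ and
$$\psi_k(j,i)=\zeta f_k(w_i)-\lambda\nu_i\mathbf 1[j\ne i].$$
We write $v_k=x_k/\zeta$.
- An expert node, the *report*. Its move $0$ has function $0$, and its moves $k=1,\dots,n+1$ have functions $cg_k$, where
$$g_k=\frac{k\tau}{2n^2}-v_k-M\sum_{l<k}(1-v_l)\quad(k\le n),$$
$$g_{n+1}=-\frac1{80}-x_{\rm start}-M\sum_{l\le n}(1-v_l).$$

Unspecified intervals are $[-\theta,\theta]$. This gives $5n+7$ states, and we add passive nodes to reach $m$. Condition (B1) holds for small $\zeta$ and $c$. Condition (B2) holds because $\nu_i\ge1/4$ on $\Omega$. We have $|A_1|=3(n+2)\le m$ and $|A_2|\le2m$.

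Draw $\rho^*$ as follows, with all choices independent. Take a uniform ordering $(i_1,\dots,i_n)$ and set $w^*_{i_l}=\omega_l$. Take $z^*$ uniform on $\{\pm1/2\}$. Take the *offsets* $\nu_1^*,\dots,\nu_n^*,\tau^*$ uniform on $[0.6,0.9]$. Set all other coordinates to zero. For small $\kappa$, every such vector is interior.

**Assumption 1 holds for every draw.** For $w\in W$, put $\bar v_k=\max_if_k(w_i)\le1$. By (6), $\omega_l$ is the only point of $\Pi$ at which $f_l=1$. So if $\bar v_l=1$ for all $l<k$, then $k-1$ of the $w_i$ equal $\omega_1,\dots,\omega_{k-1}$. The others sum to $\sum_{l\ge k}\omega_l$, and (6) gives $\bar v_k\ge1/n$.

It follows that $\sum_{l<k}(1-\bar v_l)$ is bounded away from zero on the compact set $\{w\in W:\bar v_k\le1/(2n)\}$. For large $M$ we therefore have

$$\frac1{2n}-\bar v_k-M\sum_{l<k}(1-\bar v_l)<0\quad\text{for all }w\in W,\ k\le n. \tag{7}$$

Consider a profile that is greedy for some $\rho\in B$ and accepted by $\rho^*$. Since $w^*\in W$ and $c\theta>\kappa$, acceptance forces *yes* at every check. At $x(\rho,j)$, greediness then gives

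$$h(w)\le\theta\text{ for all }h,\qquad |v_k-\max_if_k(w_i)|\le\theta/\zeta,\qquad x_{\rm start}\ge-\theta.$$

Also $k\tau/(2n^2)\le1/(2n)$. By compactness, the distance of $w$ from $W$ tends to zero uniformly as $\theta\to0$. For small $\theta$, (7) and continuity therefore give $g_k<0$ for $k\le n$. The term $-1/80$ likewise gives $g_{n+1}<0$. So the profile reports $0$.

Now evaluate at $x(\rho^*,j)$, where acceptance gives $cg_k\le\kappa$ for all $k$. If $l$ were the first level with $j_l\ne i_l$, then (6) would give

$$g_l\ge\frac1{4n^2}-2\varepsilon>\kappa/c.$$

Hence all levels are correct. A wrong sign would then give $g_{n+1}=1/80>\kappa/c$, so the sign is correct too. All $g_k$ are now negative, and the profile is greedy for $\rho^*$. Lemma A.1(d) applies.

**What a response reveals.** Fix any commitment $\pi^1$, and let $p_{k,i}$ be the probability of move $i$ at level $k$. We use the values $x$ and $G$ of Lemma A.1(b).

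Each passive coordinate equals its true reward minus an amount in $[0,\kappa]$ that depends only on $\pi^1$. Every check is answered *yes*, since $c(\kappa-\theta)<-\kappa$. The optimal replies in the start state depend only on $\pi^1$. At level $k$,

$$G_k(i)=a_{k,i}+\zeta f_k(w_i^*)+b_{k,i},\qquad a_{k,i}=-\lambda\nu_i^*(1-p_{k,i}),$$

where $b_{k,i}$ depends only on $\pi^1$ and $|b_{k,i}|\le2\kappa$.

Let $q_k$ maximise $a_{k,i}$ over $i$, and put $d_k=(a_{k,q_k}+b_{k,q_k})/\zeta\le2\kappa/\zeta$. For $0\le k\le l\le n$ with $l\ge1$, let $\hat G^l(k)$ be the value of $G_{\rm report}(k)$ computed with $v_{l'}=1+d_{l'}$ for $l'<l$ and $v_l=d_l$. The quantities $q$, $d$ and $\hat G$ depend only on $\pi^1$ and the offsets. Moreover, $q$ and $d$ do not depend on $\tau^*$.

Call the offsets *generic for $\pi^1$* if

$$|a_{k,i}-a_{k,i'}|>\varepsilon\quad\text{for all }k\text{ and }i\ne i', \tag{8}$$

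$$|\hat G^l(l)-\hat G^l(k)|>2c\varepsilon\quad\text{for all }0\le k<l\le n. \tag{9}$$

One of $p_{k,i}$ and $p_{k,i'}$ is at most $1/2$. The difference in (8) therefore has absolute slope at least $\lambda/2$ in one offset. The difference in (9) has slope at least $c/(2n^2)$ in $\tau^*$. By a union bound, genericity fails with probability at most $C_m\varepsilon$, where $C_m$ depends only on $m$.

*Claim. Suppose that the offsets are generic for $\pi^1$ and that $l$ is the first index with $q_l\ne i_l$. Then the set of optimal responses is determined by $\pi^1$, the offsets and $l$.*

Our parameters can be chosen so that $\zeta\max_{k,l'}|f_k(\omega_{l'})|+2\kappa<\varepsilon/2$. By (8), the expert then chooses $q_k$ at level $k$, and $v_k=f_k(w^*_{q_k})+d_k$. It remains to consider the report.

By (6), $1-v_l\ge1-2\varepsilon-2\kappa/\zeta$, and $1-v_k\ge-2\kappa/\zeta$ for every $k$. Also $|v_k|\le1/\zeta$ and $|x_{\rm start}|\le1$. For every $k>l$, including $k=n+1$, we obtain

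$$g_k\le1+1/\zeta-M/2\le-1.$$

These moves are worse than move $0$, since $c>\kappa$.

The moves $k<l$ have values $\hat G^l(k)$, and move $l$ has value $\hat G^l(l)-cf_l(w^*_{q_l})$. If $q_l=q_k$ for some $k<l$, then $w^*_{q_l}=\omega_k$, so this last value is determined as well. Otherwise $0<f_l(w^*_{q_l})\le2\varepsilon$, and by (9) the maximisers are those of $\hat G^l$. This proves the claim.

**The regret.** Fix the learner's internal randomness. Responses are deterministic policies, so over all possible histories the learner can use at most $(2m)^{mT}$ commitments in its first $T$ episodes. Choose $\varepsilon$ so that $(2m)^{mT}C_m\varepsilon\le1/2$. With probability at least $1/2$, the offsets are generic for all these commitments. Condition on such offsets and on the random seeds used to break ties.

Let $H$ be the first episode in which $q=(i_1,\dots,i_n)$. By the claim, the commitments up to episode $\min(H,T)$ can be simulated from the answers in Lemma C.1, without knowledge of $z^*$. Hence $H>T$ with probability at least $1/2$. This event, and the first $T$ commitments on it, are independent of $z^*$.

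On this event, each of the first $T$ commitments chooses the wrong sign with probability $1/2$, averaged over $z^*$. By Lemma A.1(c), a wrong sign costs at least $(1-\lambda)/20$. The expected regret is thus at least

$$\frac12\cdot\frac12\cdot T\cdot\frac{1-\lambda}{40}\ge\frac T{200}.$$

Averaging over the learner's randomness preserves this bound, so it holds for some fixed draw of $r^*$. Since $T\le m^2$ and $T=\Omega(m^2)$, the theorem follows. ∎
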